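\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Ft}{\widetilde{\mathscr{F}}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\Sx}{\mathcal{S}^{x}_{n_1,\xi}}
\newcommand{\Sy}{\mathcal{S}^{y}_{n_2,\xi}}
\newcommand{\Pn}{\mathcal{P}_{n_1,n_2,\xi}}
\newcommand{\Bn}{\mathcal{B}_{n_1,n_2,\xi}}
\newcommand{\wm}{\omega_{\mathrm{mixed}}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of Boundary Interpolation on Triangles\\[3pt] by Boolean Sum Neural Network Operators}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
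\end{center}

\bigskip

\textbf{Abstract.}
Bhat and Khan introduced a Boolean sum neural network operator on a triangle, for nondecreasing activation functions that pass from $0$ to $1$ on a bounded interval. Their main result says that it interpolates on the boundary and that its error is at most the mixed modulus of continuity. We obtain both assertions from one identity, in a few lines and without auxiliary results. The operator samples points outside the triangle, so we take the target function to be defined on the enclosing square; no regularity is assumed. For a function given only on the triangle, we construct an extension, depending on the numbers of neurons, for which the same estimate holds with the modulus taken within the triangle. Examples show that the constant $1$ is sharp and that, for this second estimate, the extension cannot be arbitrary.

\textbf{MSC 2020.} 41A05, 41A35, 41A80.

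\textbf{Keywords.} Neural network operators; Boundary interpolation; Boolean sum; Mixed modulus of continuity.

\section{Introduction}

A feed-forward neural network (NN) with one hidden layer and activation function $\xi:\R\to\R$ computes a sum
\[
\mathcal N_n(x)=\sum_{k=1}^{n}c_k\,\xi(\langle a_k,x\rangle+b_k),\qquad x\in\R^d .
\]
Cybenko \cite{Cy} showed that, for continuous sigmoidal $\xi$, such sums are dense among the continuous functions on a cube. The theory of NN operators, which goes back to Cardaliaguet and Euvrard \cite{CE}, writes the network down explicitly from samples of the target function. Costarelli \cite{Co} obtained interpolating operators of this kind from the ramp function, and Qian and Yu \cite{QY} did so for a whole class $\A(m)$ of activations.

On a triangle one may ask for interpolation along the entire boundary. Barnhill, Birkhoff and Gordon \cite{BBG} achieved this with Boolean sums, and Blaga and Coman \cite{BC} built such sums from Bernstein operators. Bhat and Khan \cite{BK} combined the two lines of work in an operator $\Bn$, for which they gave a boundary interpolation theorem and an error estimate. Their proof, the only one known to us, treats the two assertions separately. For interpolation, it first establishes seven identities for the restrictions of three auxiliary operators to the edges, and then combines them edge by edge. For the estimate, it invokes lemmas on the kernel, passes to a grid cell and regroups four products of kernel values.

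The aim of this paper is to replace all of this by one short argument. The error at a point is an average of mixed differences taken with nodes \emph{strictly} less than one step away. This gives the estimate. It also gives the interpolation: at a boundary point one of the coordinates is itself a node, so no other node is that close, and every difference in the average is zero.

\section{Preliminaries and known results}

\begin{definition}[Qian and Yu \cite{QY}]
Let $m>0$. The class $\A(m)$ consists of the nondecreasing functions $\xi:\R\to\R$ with $\xi(t)=0$ for $t\le -m$ and $\xi(t)=1$ for $t\ge m$. The kernel of $\xi$ is
\[
\Psi(t)=\xi(t+m)-\xi(t-m).
\]
\end{definition}

Throughout, $a>0$, the numbers $n_1,n_2$ are positive integers, and
\[
\Delta=\{(x,y):x\ge0,\ y\ge0,\ x+y\le a\},\qquad Q=[0,a]^2,\qquad
h_1=\frac a{n_1},\quad h_2=\frac a{n_2}.
\]
We write $\|\cdot\|$ for the supremum norm on $\Delta$.

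The main result of \cite{BK} consists of its Theorems 7 and 8. They state that, for $\xi\in\A(m)$ and $\F$ B\"ogel continuous on $\Delta$,
\begin{equation}\label{known}
\Bn\F=\F\ \text{ on }\partial\Delta,\qquad \|\Bn\F-\F\|\le\wm(\F,h_1,h_2).
\end{equation}
One point in this statement needs repair. The operator uses values of $\F$ on $Q\setminus\Delta$, so it is in general undefined for a function given only on $\Delta$. One can either assume that $\F$ is given on $Q$, or supply the missing values. We prove \eqref{known} in both senses.

Section \ref{s3} defines the operators. Section \ref{s4} contains the complete proof of \eqref{known} for $\F$ given on $Q$. Section \ref{s5} supplies the missing values when $\F$ is given only on $\Delta$, a question that \cite{BK} does not address. Section \ref{s6} gives three examples.

\section{Construction of operators}\label{s3}

Fix $(x,y)\in\Delta$. Divide the horizontal and vertical chords of $\Delta$ through this point into equal parts by the nodes
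\[
x_k=\frac{k(a-y)}{n_1}\quad(0\le k\le n_1),\qquad
y_l=\frac{l(a-x)}{n_2}\quad(0\le l\le n_2).
\]
Measured in steps along these chords, the position of the point is
\[
u=\frac{n_1x}{a-y}\in[0,n_1],\qquad v=\frac{n_2y}{a-x}\in[0,n_2],
\]
where $0/0$ is read as $0$ at the vertices $(0,a)$ and $(a,0)$. In all cases
\begin{equation}\label{steps}
x-x_k=(u-k)\,\frac{a-y}{n_1},\qquad y-y_l=(v-l)\,\frac{a-x}{n_2}.
\end{equation}
Put $p_k=\Psi(2m(u-k))$ and $q_l=\Psi(2m(v-l))$. For $\F:Q\to\R$ define
\begin{gather*}
(\Sx\F)(x,y)=\sum_{k=0}^{n_1}p_k\,\F(x_k,y),\qquad
(\Sy\F)(x,y)=\sum_{l=0}^{n_2}q_l\,\F(x,y_l),\\
(\Pn\F)(x,y)=\sum_{k=0}^{n_1}\sum_{l=0}^{n_2}p_kq_l\,\F(x_k,y_l).
\end{gather*}
By \eqref{steps}, these are the operators of \cite{BK}. At the vertices $(0,a)$ and $(a,0)$ all three return the value of $\F$. This agrees with the values prescribed there for $\Sx$ and $\Sy$, and completes the definition of $\Pn$.

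The points $(x_k,y)$ and $(x,y_l)$ always belong to $\Delta$. The points $(x_k,y_l)$ belong to $Q$, but they can lie outside $\Delta$ and still carry positive weight (Example \ref{e2}).

\section{Generalized Boolean sum neural network operator}\label{s4}

Mixed differences underlie B\"ogel's notion of continuity \cite{Bo}. Their use in approximation by generalized Boolean sums was developed by Badea, Badea, Cottin and Gonska \cite{BBC,BBCG}.

\begin{definition}
The mixed difference of $\F:Q\to\R$ is
\[
\Lambda_{(s,t)}\F(x,y)=\F(x,y)-\F(s,y)-\F(x,t)+\F(s,t).
\]
The mixed modulus of continuity $\wm(\F,\delta_1,\delta_2)\in[0,\infty]$ is the supremum of $|\Lambda_{(s,t)}\F(x,y)|$ subject to
\begin{equation}\label{adm}
(x,y),\,(s,y),\,(x,t)\in\Delta,\qquad |x-s|\le\delta_1,\qquad |y-t|\le\delta_2 .
\end{equation}
\end{definition}

In \cite{BK} only the corner $(x,y)$ is required to lie in $\Delta$. Our modulus is no larger, so an estimate in terms of it implies the one stated there.

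The generalized Boolean sum NN operator is
\[
\Bn=\Sx+\Sy-\Pn .
\]

\begin{theorem}\label{main}
Let $\xi\in\A(m)$ and let $\F:Q\to\R$ be any function. Then
\begin{enumerate}
\item[(i)] $\Bn\F=\F$ on $\partial\Delta$;
\item[(ii)] for every $(x,y)\in\Delta$,
\[
|(\Bn\F)(x,y)-\F(x,y)|\le\wm\Big(\F,\frac{a-y}{n_1},\frac{a-x}{n_2}\Big)\le\wm(\F,h_1,h_2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $(x,y)\in\Delta$ and put $c_k=\xi(2m(u-k)+m)$, so that $p_k=c_k-c_{k+1}$. The sequence $(c_k)$ is nonincreasing, equals $1$ for $k\le u$, and equals $0$ for $k\ge u+1$. Hence
\[
p_k\ge0,\qquad \sum_{k=0}^{n_1}p_k=c_0-c_{n_1+1}=1,\qquad p_k=0\ \text{ if }|u-k|\ge1,
\]
and likewise for $q_l$ and $v$. Therefore
\begin{equation}\label{identity}
\F(x,y)-(\Bn\F)(x,y)=\sum_{k=0}^{n_1}\sum_{l=0}^{n_2}p_kq_l\,\Lambda_{(x_k,y_l)}\F(x,y),
\end{equation}
and the right side is a convex combination of the differences with $|u-k|<1$ and $|v-l|<1$.

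(i) On $\partial\Delta$ we have $u\in\{0,n_1\}$ or $v=0$. As $k$ and $l$ are integers, this forces $k=u$ or $l=v$. Then $x_k=x$ or $y_l=y$ by \eqref{steps}, so each of these differences is zero.

(ii) By \eqref{steps}, each of them satisfies \eqref{adm} with $\delta_1=(a-y)/n_1\le h_1$ and $\delta_2=(a-x)/n_2\le h_2$.
\end{proof}

The two tools used here are not new. Telescoping is the usual way to sum a sigmoidal kernel; see \cite{AR} for a recent instance. Identity \eqref{identity} is the standard remainder formula for generalized Boolean sums \cite{BBC,BBCG}, and it also opens the proof of \cite[Theorem 8]{BK}. Thus our proof of (ii) is a shortened, self-contained form of that proof. The main saving is that (i) is read from the same identity. This removes the need for Theorems 1, 2 and 5 of \cite{BK} and for the edge-by-edge proof of its Theorem 7, while the first display above replaces what is used of its Lemmas 1--3.

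\section{Functions given only on the triangle}\label{s5}

Now let $\F$ be given only on $\Delta$. By Theorem \ref{main}(i), every extension of $\F$ to $Q$ yields boundary interpolation. It is natural to ask also for an error bound that involves only the given values.

\begin{definition}
For $\F:\Delta\to\R$, let $\omega_\Delta(\F,\delta_1,\delta_2)$ be the supremum of $|\Lambda_{(s,t)}\F(x,y)|$ subject to \eqref{adm} and the further condition $(s,t)\in\Delta$.
\end{definition}

We choose each missing value in the middle of the values suggested by the data. This is the familiar one-point extension device, known for instance from the extension of real Lipschitz functions.

\begin{theorem}\label{ext}
Every function $\F:\Delta\to\R$ has an extension $\Ft:Q\to\R$, depending on $n_1$ and $n_2$, such that for all $\xi\in\A(m)$
\[
\Bn\Ft=\F\ \text{ on }\partial\Delta,\qquad
\|\Bn\Ft-\F\|\le\omega_\Delta(\F,h_1,h_2).
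\]
\end{theorem}

\begin{proof}
Put $w=\omega_\Delta(\F,h_1,h_2)$. By Theorem \ref{main} it is enough to arrange that $\wm(\Ft,h_1,h_2)\le w$. We may assume $w<\infty$, and only the differences with $(s,t)\in Q\setminus\Delta$ need attention.

Fix such a point $(s,t)$. The points $(x,y)$ that satisfy \eqref{adm} with $\delta_i=h_i$ form the rectangle
\[
R=[\max(0,s-h_1),\,a-t]\times[\max(0,t-h_2),\,a-s]\subset\Delta .
\]
If $R$ is empty, put $\Ft(s,t)=0$. Otherwise define
\[
G(x,y)=\F(s,y)+\F(x,t)-\F(x,y),\qquad (x,y)\in R .
\]
For $(x,y),(x',y')\in R$ we have
\[
G(x',y')-G(x,y)=\Lambda_{(x',t)}\F(x,y)+\Lambda_{(s,y')}\F(x',y).
\]
Both differences on the right are taken over rectangles with all corners in $\Delta$, width at most $h_1$ and height at most $h_2$. Hence $\sup_RG-\inf_RG\le2w$. Put $\Ft(s,t)=\frac12(\sup_RG+\inf_RG)$. Then
\[
|\Lambda_{(s,t)}\Ft(x,y)|=|\Ft(s,t)-G(x,y)|\le w\qquad\text{for all }(x,y)\in R. \qedhere
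\]
\end{proof}

This extension is not linear in $\F$. One may use instead
\[
\Ft(s,t)=\F(s,a-s)+\F(a-t,t)-\F(a-t,a-s),\qquad (s,t)\in Q\setminus\Delta,
\]
which is linear and independent of $n_1,n_2$. Whenever $R$ is nonempty, this is the value of $G$ at the corner $(a-t,a-s)$ of $R$. The same proof therefore gives the bound $2\,\omega_\Delta(\F,h_1,h_2)$ for it.

\section{Examples and error analysis}\label{s6}

\begin{example}
The constant $1$ in Theorem \ref{main}(ii) is sharp for all $\xi\in\A(m)$ and all $n_1,n_2$. Choose $(x,y)\in\Delta$ with $u$ and $v$ not integers. Choose continuous $f,g:[0,a]\to[0,1]$ with $f(x)=g(y)=1$ and $f(x_k)=g(y_l)=0$ for all $k,l$. For $\F(s,t)=f(s)g(t)$ we get $(\Bn\F)(x,y)=0$, so the error at $(x,y)$ is $1$. Every mixed difference of $\F$ is an increment of $f$ times an increment of $g$, so $\wm(\F,h_1,h_2)\le1$.
\end{example}

\begin{example}\label{e2}
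Values outside $\Delta$ do affect the operator. Let $n_1=n_2=n$ and take the ramp function $\xi(t)=\min(1,\max(0,t+\frac12))$, which belongs to $\A(\frac12)$. At
\[
x=y=\frac{(2n-1)a}{4n-1}
\]
we have $u=v=n-\frac12$, so the four nodes $(x_k,y_l)$ with $k,l\in\{n-1,n\}$ have weight $\frac14$ each. Three of them lie in $\Delta$, but $x_n+y_n=a+a/(4n-1)$. The continuous function $\F(s,t)=\max(s+t-a,0)$ vanishes on $\Delta$, and yet
\[
(\Bn\F)(x,y)=-\frac{a}{4(4n-1)}\ne0=\omega_\Delta(\F,h_1,h_2).
\]
So the estimate of Theorem \ref{ext} fails for an arbitrary extension, even a continuous one.
\end{example}

\begin{example}
If $\F(x,y)=f(x)+g(y)$ on $Q$, all mixed differences vanish, and $\Bn\F=\F$ on the whole of $\Delta$. The test function $\sin(10x)+\cos(5y)$ of \cite[Section 6]{BK} has this form. The errors of order $10^{-15}$ tabulated there for $\Bn$ are therefore rounding errors; the exact error is zero.
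\end{example}

\begin{thebibliography}{99}

\bibitem{AR} A.-M. Acu and I. Ra\c{s}a. Neural network operators, shape properties, iteration and associated Markov chains. arXiv:2611.36527, 2026.

\bibitem{BBC} C. Badea, I. Badea and C. Cottin. A Korovkin-type theorem for generalizations of Boolean sum operators and approximation by trigonometric pseudopolynomials. \emph{Anal. Num\'er. Th\'eor. Approx.}, 17(1):7--17, 1988.

\bibitem{BBCG} C. Badea, I. Badea, C. Cottin and H. H. Gonska. Notes on the degree of approximation of B-continuous and B-differentiable functions. \emph{Approx. Theory Appl.}, 4:95--108, 1988.

\bibitem{BBG} R. E. Barnhill, G. Birkhoff and W. J. Gordon. Smooth interpolation in triangles. \emph{J. Approx. Theory}, 8(2):114--128, 1973.

\bibitem{BK} A. A. Bhat and A. Khan. Boundary interpolation on triangles via neural network operators. arXiv:2410.02793, 2024.

\bibitem{BC} P. Blaga and G. Coman. Bernstein-type operators on triangles. \emph{Rev. Anal. Num\'er. Th\'eor. Approx.}, 38(1):11--23, 2009.

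\bibitem{Bo} K. B\"ogel. Mehrdimensionale Differentiation von Funktionen mehrerer reeller Ver\"anderlichen. \emph{J. Reine Angew. Math.}, 170:197--217, 1934.

\bibitem{CE} P. Cardaliaguet and G. Euvrard. Approximation of a function and its derivative with a neural network. \emph{Neural Networks}, 5(2):207--220, 1992.

\bibitem{Co} D. Costarelli. Interpolation by neural network operators activated by ramp functions. \emph{J. Math. Anal. Appl.}, 419(1):574--582, 2014.

\bibitem{Cy} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem{QY} Y. Qian and D. Yu. Rates of approximation by neural network interpolation operators. \emph{Appl. Math. Comput.}, 418:126781, 2022.

\end{thebibliography}

\end{document}
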